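# Comparator-Adaptive Convex Bandits by Doubling a Radius

Claude

*Autonomous unpublished manuscript*

## Abstract

Van der Hoeven, Cutkosky and Luo showed that regret in bandit convex optimization can be made to scale with the norm of the comparator. We give a short, self-contained proof of their bounds for Lipschitz and smooth losses. The learner runs one-point gradient descent and, whenever the iterate leaves a ball, restarts it with a ball of twice the radius. A negative term in the textbook analysis of gradient descent pays for both the restarts and the smoothing bias. No scale learner, surrogate loss or comparator-adaptive subroutine is needed. The same argument sharpens the smooth bound and the constrained bound.

## 1 Introduction

A farmer who experiments with fertilizer sees only the harvest produced by the mixture she applied. If a light dose turns out to be best, she does not want to have paid for years of heavy ones. A sensible policy is to start with tiny doses, and to allow larger ones only after the small ones have earned enough to cover the next experiment. We show that this policy is all that is needed for comparator-adaptive learning with bandit feedback.

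In bandit convex optimization, a learner chooses points $w_1,\dots,w_T$ in a convex set $\mathcal W\subseteq\mathbb R^d$ and sees only the values $\ell_t(w_t)$ of convex losses $\ell_t$. Its regret against a comparator $u$ is

$$\mathcal R_T(u)=\sum_{t=1}^T\big(\ell_t(w_t)-\ell_t(u)\big).$$

The main result of van der Hoeven, Cutkosky and Luo [1, Theorems 3–5] concerns Lipschitz losses whose value at the origin is known. It says that the expected regret can be kept constant at $u=0$ while scaling with $\|u\|$ for every other $u$. We reprove these guarantees under the same assumptions, using a simpler algorithm. Their two results for linear losses follow along the way. Table 1 compares the bounds, and our Theorems 1–5 are numbered like their counterparts in [1].

**Table 1.** Leading terms of the expected regret, without logarithms. Losses are $L$-Lipschitz. A constrained domain lies between the centered balls of radii $1/c$ and $1$.

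| Losses and domain | Bound in [1] | This paper |
|---|---|---|
| Linear, unconstrained | $\Vert u\Vert dL\sqrt T$ | same (Theorem 1) |
| Linear, constrained | $c\Vert u\Vert dL\sqrt T$ | same (Theorem 2) |
| Convex, unconstrained | $\Vert u\Vert L\sqrt d\,T^{3/4}$ | same (Theorem 3) |
| $\beta$-smooth, unconstrained | $\max\{\Vert u\Vert,\Vert u\Vert^2\}\beta(dLT)^{2/3}$ | $\Vert u\Vert^{4/3}\beta^{1/3}(dLT)^{2/3}$ (Theorem 4) |
| Convex, constrained | $c\Vert u\Vert L\sqrt d\,T^{3/4}$ | $\sqrt c\,\Vert u\Vert L\sqrt d\,T^{3/4}$ (Theorem 5) |

**Techniques.** The proof in [1] learns a direction and a scale separately. It relies on the coin-betting guarantee of Cutkosky and Orabona [2] for the scale, and it cancels the smoothing bias with regularized surrogate losses. Smooth losses also require a cap on the scale and a separate argument for comparators beyond the cap.

We replace all of these by one observation. If gradient descent with step size $\eta$ moves from $0$ to $y$, its regret bound contains the term $-\|y\|^2/(2\eta)$. When $y$ has left the current ball, this term covers the bias and variance of an entire run on a ball twice as large. The complete proof of Theorems 3–5 consists of the one-line estimate (1) and Appendices A and C. It assumes no result from online learning.

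**Related work.** The closest method is Reward-Doubling, by Streeter and McMahan [3], for unconstrained learning with full information. In each coordinate, it restarts gradient descent with a doubled step size once enough reward has accumulated. The idea that finished epochs finance the next one is theirs. Our version tests the norm of the iterate, permits projections, and keeps a surplus to absorb bias.

The gradient descent inequality is due to Zinkevich [4], and the one-point estimator to Flaxman, Kalai and McMahan [5]. From [1] we take the idea of tying the perturbation to the current scale, so that knowing $\ell_t(0)$ controls the estimator. Restarting after negative regret also appears in non-adaptive convex bandits [6, 7], and distance travelled serves as a proxy for the comparator norm in stochastic optimization [8].

For unconstrained linear bandits, Jacobsen, Baudry, Ito and Cesa-Bianchi [9] already avoid the split into scale and direction, but they call a comparator-adaptive subroutine. For the convex results, we know of no earlier proof other than the one in [1].

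## 2 Preliminaries

We first fix the setting and then state the deterministic lemma behind all our bounds.

**Notation and definitions.** Norms are Euclidean. The unit ball and sphere are $\mathbb B$ and $\mathbb S$, and $\Pi_{\mathcal X}$ is the projection onto a closed convex set $\mathcal X$. A differentiable function $\ell$ is $\beta$-smooth if $\ell(y)\le\ell(x)+\langle\nabla\ell(x),y-x\rangle+\frac\beta2\|y-x\|^2$ throughout its domain. As in [1], we take $L,\beta\ge1$.

The notation $\widetilde O$ hides logarithms of the parameters and of $1+\|u\|$. The scale learner used in [1] also has a logarithm of $\|u\|$. Appendix C.3 checks that our other logarithms cost nothing in the comparison.

### 2.1 Bandit Convex Optimization

Each loss $\ell_t:\mathcal W\to\mathbb R$ is convex and $L$-Lipschitz. It may depend on earlier rounds, but not on the learner's randomness in round $t$. We write $\mathbb E_t$ for expectation given the earlier rounds and $\ell_t$. Comparators are deterministic.

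Following [1], the learner knows $T$, $L$, the smoothness constant when there is one, and $\ell_t(0)$. Subtracting the last of these, we assume $\ell_t(0)=0$.

In the *constrained* setting, $\mathcal W$ is closed and convex, with $\frac1c\mathbb B\subseteq\mathcal W\subseteq\mathbb B$ for some $c\ge1$. In the *unconstrained* setting, $\mathcal W=\mathbb R^d$ and we put $c=0$.

### 2.2 Radius Doubling with Full Information

Call a function $A:[0,\infty)\to[1,\infty)$ *admissible* if it is nondecreasing and $A(2D)\le2A(D)$ for all $D$. One should think of $D\,A(D)$ as the regret of a learner who has been told that $\|u\|\le D$.

> **Algorithm 1: Radius Doubling**
>
> **Input:** an admissible $A$, and a closed convex set $\mathcal X_D\ni0$ for each $D>0$.
>
> Set $x_1=0$ and $D=D_0:=1/(3A(1))$. In round $t=1,2,\dots$:
>
> 1. Receive a vector $g_t$.
> 2. Set $y_t=\Pi_{\mathcal X_D}(x_t-\eta g_t)$, where $\eta=D/(24A(D))$.
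> 3. If $\|y_t\|\le D$, set $x_{t+1}=y_t$. Otherwise set $x_{t+1}=0$ and double $D$.

Every round begins with $x_t\in\mathcal X_D$ and $\|x_t\|\le D$. *Epoch* $k$ is the set $I_k$ of rounds that begin with radius $D_k=2^kD_0$. We let $K$ be the total number of doublings, so the last epoch $I_K$ may be empty.

**Lemma 1.** *Run Algorithm 1 for at most $T$ rounds, and suppose that $\|g_t\|\le A(D_k)/\sqrt T$ whenever $t\in I_k$. Let $u\in\mathbb R^d$ and $U=25\|u\|$. Then, for any points $u_k\in\mathcal X_{D_k}$ with $\|u_k\|\le\|u\|$,*

$$\sum_{k=0}^K\Big(D_kA(D_k)+\sum_{t\in I_k}\langle g_t,x_t-u_k\rangle\Big)\ \le\ \Psi_A(u):=1+U\,A(U)\log_2\big(1+6U A(1)\big).$$

The proof is in Appendix A. Since $A(U)\le32A(\|u\|)$, we have $\Psi_A(u)=\widetilde O\big(1+\|u\|A(\|u\|)\big)$. We call the extra term $D_kA(D_k)$ on the left the *allowance* of epoch $k$. Any further cost that fits within the allowances leaves the bound unchanged.

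## 3 Comparator-Adaptive Linear Bandits

With bandit feedback, the learner builds $g_t$ from one loss value. We use the same construction for linear and convex losses.

> **Algorithm 2: Radius Doubling with Bandit Feedback**
>
> Run Algorithm 1 with step 1 replaced by the following. Draw $s_t$ uniformly from $\mathbb S$, play $w_t=x_t+rs_t$, and set
> $$g_t=\frac dr\,\ell_t(w_t)\,s_t,\qquad\text{where}\quad r=r(D):=\frac{2dL\sqrt T}{A(D)}\,D .$$

We always choose $A\ge2dL\sqrt T$, so that $r\le D$. If $w_t\in\mathcal W$, then $|\ell_t(w_t)|\le L\|w_t\|\le2LD$, and hence

$$\|g_t\|\le\frac{2dLD}{r}=\frac{A(D)}{\sqrt T}. \tag{1}$$

This is the hypothesis of Lemma 1.

### 3.1 Unconstrained Linear Bandits

For linear losses, $g_t$ is an unbiased gradient estimate, and the allowances are not needed.

**Theorem 1.** *Let the losses be linear and $\mathcal W=\mathbb R^d$. Algorithm 2 with $\mathcal X_D=\mathbb R^d$ and $A\equiv2dL\sqrt T$ satisfies, for every $u$,*

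$$\mathbb E[\mathcal R_T(u)]=\widetilde O\big(1+\|u\|dL\sqrt T\big).$$

### 3.2 Constrained Linear Bandits

Theorem 2 of [1] assumes access to a non-adaptive linear bandit algorithm on $\mathcal W$ with regret $\widetilde O(dL\sqrt T)$. We make the same assumption here. It plays no part in Theorems 3–5.

A *fallback with regret $R$* is a bandit algorithm on $\mathcal W$ whose expected regret against each $u\in\mathcal W$, over any $n\le T$ rounds, is at most $R$. To *hand over* is to run Algorithm 2 with $\mathcal X_D=\mathbb R^d$ until $D>1/(2c)$, and then run the fallback for all remaining rounds. The allowance of the last epoch pays for the fallback.

**Theorem 2.** *In the constrained setting with linear losses, suppose there is a fallback with regret $R=\widetilde O(dL\sqrt T)$. Handing over with $A\equiv2dL\sqrt T+2cR$ gives, for every $u\in\mathcal W$,*

$$\mathbb E[\mathcal R_T(u)]=\widetilde O\big(1+c\|u\|dL\sqrt T\big).$$

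Both theorems are proved in Appendix B.

## 4 Comparator-Adaptive Convex Bandits

For convex losses, perturbing the iterate introduces a bias. The next lemma bounds it for a single round.

**Lemma 2.** *Let $\ell$ be convex and $L$-Lipschitz on $\mathcal W$, and let $x+r\mathbb B\subseteq\mathcal W$ with $r>0$. For $s$ uniform on $\mathbb S$, put $w=x+rs$ and $g=\frac dr\ell(w)s$. Then, for every $u\in\mathcal W$,*

$$\mathbb E[\ell(w)]-\ell(u)\le\mathbb E\langle g,x-u\rangle+b,$$

*where $b=4Lr$. If $\ell$ is $\beta$-smooth, this also holds with $b=2\beta r^2$.*

It remains to take $A$ large enough that $T$ rounds of bias fit within one allowance.

**Lemma 3.** *Let $A$ be admissible, with $A(D)\ge2(1+cD)dL\sqrt T$ for all $D$. Suppose that one of the following holds.*

*(a) $A(D)^2\ge2(c+4)dL^2T^{3/2}$ for all $D$.*

*(b) $\mathcal W=\mathbb R^d$, the losses are $\beta$-smooth, and $A(D)^3\ge8\beta D(dLT)^2$ for all $D$.*

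*Then Algorithm 2 with $\mathcal X_D=(1-c\,r(D))\mathcal W$ plays only points of $\mathcal W$, and $\mathbb E[\mathcal R_T(u)]\le\Psi_A(u)$ for every $u\in\mathcal W$.*

Theorems 3–5 use these sets $\mathcal X_D$ and follow by choosing $A$. All proofs are in Appendix C.

### 4.1 Unconstrained Convex Bandits

Here $\mathcal X_D=\mathbb R^d$, so there is no projection.

**Theorem 3.** *Let $\mathcal W=\mathbb R^d$. Algorithm 2 with $A\equiv2dL\sqrt T+3L\sqrt d\,T^{3/4}$ satisfies, for every $u$,*

$$\mathbb E[\mathcal R_T(u)]=\widetilde O\big(1+\|u\|dL\sqrt T+\|u\|L\sqrt d\,T^{3/4}\big).$$

For smooth losses the bias is quadratic in $r$. We accommodate this by letting $A$ grow with the radius.

**Theorem 4.** *Let $\mathcal W=\mathbb R^d$ and let the losses be $\beta$-smooth. Algorithm 2 with $A(D)=2dL\sqrt T+2(\beta D)^{1/3}(dLT)^{2/3}$ satisfies, for every $u$,*

$$\mathbb E[\mathcal R_T(u)]=\widetilde O\big(1+\|u\|dL\sqrt T+\|u\|^{4/3}\beta^{1/3}(dLT)^{2/3}\big).$$

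With $M=\max\{\|u\|,\|u\|^2\}$, the bound in [1] is $\widetilde O\big(1+M\beta dL^2\sqrt T+M\beta(dLT)^{2/3}\big)$. Theorem 4 implies it, because $\|u\|^{4/3}\le M$ and $\beta,L\ge1$.

### 4.2 Constrained Convex Bandits

On a bounded domain, the algorithm makes one projection per round onto a shrunken copy of $\mathcal W$.

**Theorem 5.** *In the constrained setting, Algorithm 2 with $A(D)=2(1+cD)dL\sqrt T+4L\sqrt{cd}\,T^{3/4}$ satisfies, for every $u\in\mathcal W$,*

$$\mathbb E[\mathcal R_T(u)]=\widetilde O\big(1+c\|u\|dL\sqrt T+\|u\|L\sqrt{cd}\,T^{3/4}\big).$$

This is the bound of [1], with $\sqrt c$ in place of $c$ in the last term. The factor $L$ in that term is omitted from the display of their Theorem 5, but it appears in their proof and in their Table 1.

Smooth losses on constrained domains were left open in [1]. Handing over reduces that case to its non-adaptive version.

**Theorem 6.** *In the constrained setting with $\beta$-smooth losses, suppose there is a fallback with regret $R$. Handing over with $A(D)=2dL\sqrt T+2(\beta D)^{1/3}(dLT)^{2/3}+2cR$ gives, for every $u\in\mathcal W$,*

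$$\mathbb E[\mathcal R_T(u)]=\widetilde O\big(1+\|u\|(cR+dL\sqrt T)+\|u\|^{4/3}\beta^{1/3}(dLT)^{2/3}\big).$$

If the fallback's guarantee requires losses fixed in advance, then so does the conclusion. For such sequences of bounded, smooth, convex losses, Saha and Tewari [10] obtain $R=\widetilde O(T^{2/3})$, with parameters other than $T$ suppressed. Theorem 6 then gives $\widetilde O(1+\|u\|T^{2/3})$.

## 5 Conclusion

The comparator-adaptive convex bandit bounds of [1] follow from restarted gradient descent, once the negative term in its analysis is kept. The price of this simplicity lies inside the $\widetilde O$: counting epochs gives a full logarithm, where coin betting gives its square root in the leading term. Our argument also depends on the explicit form of the negative term. Whether the $\sqrt T$-regret methods of [6, 7] have a term that can be used in the same way is a natural next question.

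## A Details from Section 2

**Proof of Lemma 1.** Write $A_k=A(D_k)$ and fix an epoch $k$, with step size $\eta=D_k/(24A_k)$. Projection onto $\mathcal X_{D_k}$ does not increase the distance to $u_k$. So, for $t\in I_k$,

$$\|y_t-u_k\|^2\le\|x_t-u_k\|^2-2\eta\langle g_t,x_t-u_k\rangle+\eta^2A_k^2/T.$$

Let $y$ be the last $y_t$ of the epoch, or $0$ if the epoch is empty. The epoch starts at $0$ and has at most $T$ rounds, so telescoping gives

$$\sum_{t\in I_k}\langle g_t,x_t-u_k\rangle\le\frac{\|u_k\|^2-\|y-u_k\|^2}{2\eta}+\frac{\eta A_k^2}2\le\frac{\|u\|\|y\|}{\eta}-\frac{\|y\|^2}{2\eta}+D_kA_k .$$

A step has length at most $\eta A_k=D_k/24$. Hence $\|y\|\le\frac{25}{24}D_k$, and the first term on the right is at most $UA_k$. If $k<K$, the epoch ended with $\|y\|>D_k$, and therefore

$$\frac{\|y\|^2}{2\eta}\ge12D_kA_k\ge3D_{k+1}A_{k+1}.$$

Add the allowances and sum over epochs. The left side of the lemma is at most

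$$\sum_{k=0}^K(U+2D_k)A_k-3\sum_{k=1}^KD_kA_k=3D_0A_0+\sum_{k=0}^K(U-D_k)A_k .$$

Since $D_0\le1$, we have $3D_0A_0\le3D_0A(1)=1$. A term of the last sum is positive only if $D_k<U$, and it is then at most $UA(U)$. The number of such terms is at most $\log_2(1+2U/D_0)=\log_2(1+6UA(1))$. ∎

## B Details from Section 3

Here and in Appendix C, all expectations exist because $D_0\le D\le2^TD_0$.

**Proof of Theorem 1.** Write $\ell_t=\langle\theta_t,\cdot\rangle$. Since $\mathbb E_t[s_t]=0$ and $\mathbb E_t[s_ts_t^\top]=I/d$, we have $\mathbb E_t[w_t]=x_t$ and $\mathbb E_t[g_t]=\theta_t$. Thus

$$\mathbb E_t[\ell_t(w_t)-\ell_t(u)]=\mathbb E_t\langle g_t,x_t-u\rangle. \tag{2}$$

Sum over $t$, take expectations, and apply (1) and Lemma 1 with $u_k=u$. ∎

**Proof of Theorem 2.** Before the hand-over, $x_t+r\mathbb B\subseteq2D\,\mathbb B\subseteq\frac1c\mathbb B\subseteq\mathcal W$, so the plays are feasible. Let $\tau$ be the number of rounds played by Algorithm 2. The event $\{t\le\tau\}$ is decided before round $t$. By (2), and by the fallback's guarantee applied conditionally on the first $\tau$ rounds,

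$$\mathbb E[\mathcal R_T(u)]\le\mathbb E\Big[\sum_{t\le\tau}\langle g_t,x_t-u\rangle+R\,\mathbf 1\{\tau<T\}\Big]. \tag{3}$$

If $\tau<T$, then $D_K>1/(2c)$, so $R\le D_KA(D_K)$. By (1) and Lemma 1 with $u_k=u$, the expression in brackets is at most $\Psi_A(u)$. ∎

## C Details from Section 4

**Proof of Lemma 2.** Let $p$ be uniform on $x+r\mathbb B$ and independent of $s$. Almost surely, $\ell$ is differentiable at $p$ and $\|\nabla\ell(p)\|\le L$. The ball has surface-to-volume ratio $d/r$. So the divergence theorem, which holds for Lipschitz functions, gives the identity of [5]:

$$\mathbb E[\nabla\ell(p)]=\tfrac dr\,\mathbb E[\ell(w)s]=\mathbb E[g].$$

We also have

$$\ell(u)\ge\ell(p)+\langle\nabla\ell(p),u-p\rangle,\qquad \ell(w)\le\ell(p)+\langle\nabla\ell(p),w-p\rangle+b.$$

The first inequality is convexity. Because $\|w-p\|\le2r$, the second holds with $b=4Lr$ by the Lipschitz property, and with $b=2\beta r^2$ under smoothness. Subtracting gives

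$$\ell(w)-\ell(u)\le\langle\nabla\ell(p),w-u\rangle+b.$$

Now take expectations, using that $w$ has mean $x$ and is independent of $p$. ∎

**Proof of Lemma 3.** Consider a round $t\in I_k$, and write $D=D_k$ and $r=r(D)$. The first assumption on $A$ says that $r\le D/(1+cD)$, so $r\le D$ and $cr<1$. In the constrained setting, convexity of $\mathcal W$ gives

$$x_t+r\mathbb B\subseteq(1-cr)\mathcal W+cr\,\mathcal W=\mathcal W.$$

Thus, in both settings, $w_t$ is feasible and (1) and Lemma 2 apply.

Put $u_k=(1-cr)u\in\mathcal X_D$. Either $c=0$ or $\|u\|\le1$, so $\ell_t(u_k)-\ell_t(u)\le cLr$. Lemma 2 with comparator $u_k$ now yields

$$\mathbb E_t[\ell_t(w_t)-\ell_t(u)]\le\mathbb E_t\langle g_t,x_t-u_k\rangle+b+cLr .$$

Substituting the definition of $r$, the bias $b+cLr$ in cases (a) and (b) is, respectively,

$$\frac{2(c+4)dL^2\sqrt T\,D}{A(D)}\le\frac{DA(D)}T,\qquad\qquad\frac{8\beta d^2L^2TD^2}{A(D)^2}\le\frac{DA(D)}T. \tag{4}$$

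An epoch has at most $T$ rounds, so its total bias is at most its allowance. Summing over $t=1,\dots,T$, taking expectations, and applying Lemma 1 to each realization gives

$$\mathbb E[\mathcal R_T(u)]\le\mathbb E\sum_{k=0}^K\Big(D_kA(D_k)+\sum_{t\in I_k}\langle g_t,x_t-u_k\rangle\Big)\le\Psi_A(u).\qquad∎$$

### C.1 Details of Section 4.1

Each of our choices of $A$ has the form $a+a'D^q$ with $a\ge1$, $a'\ge0$ and $0<q\le1$. Each is therefore admissible.

**Proof of Theorems 3 and 4.** Here $c=0$ and $A\ge2dL\sqrt T$. The choice in Theorem 3 satisfies (a) because $3^2\ge8$. The choice in Theorem 4 satisfies (b) because $2^3=8$. Lemma 3 bounds the expected regret by $\Psi_A(u)=\widetilde O(1+\|u\|A(\|u\|))$, which is the claim in each case. ∎

### C.2 Details of Section 4.2

**Proof of Theorem 5.** Condition (a) holds because $16c\ge2(c+4)$ for $c\ge1$. Apply Lemma 3, and use $1+c\|u\|\le2c$ in $A(\|u\|)$. ∎

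**Proof of Theorem 6.** Follow the proof of Theorem 2, with Lemma 2 in place of (2). This adds $2\beta r^2$ to each summand in (3). By the second inequality in (4), the allowances of the nonempty epochs cover these additions. If $\tau<T$, then epoch $K$ is empty, and its unused allowance covers $R$ as before. Lemma 1 again gives the bound $\Psi_A(u)$. ∎

### C.3 Logarithmic Factors

The logarithm in $\Psi_A$ contains $d$, $c$ and $\beta$ through $A(1)$. This loses nothing relative to [1]. If $\max\{1,c\}\,d\ge\sqrt T$, always playing $0$ has regret at most $\|u\|LT\le\max\{1,c\}\|u\|dL\sqrt T$, which already meets their bounds. Otherwise, logarithms of $d$ and $\max\{1,c\}$ are at most $\log T$. Finally, a factor $1+\log\beta$ in Theorem 4 is absorbed by the higher power of $\beta$ in their bound.
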